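\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vDelta}{\boldsymbol{\Delta}}
\newcommand{\vPi}{\boldsymbol{\Pi}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vxi}{\boldsymbol{\xi}}
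\newcommand{\Pbar}{\bar{\mathbf{P}}}
\newcommand{\Phat}{\widehat{\mathbf{P}}}
\newcommand{\Ptil}{\widetilde{\mathbf{P}}}
\newcommand{\Pihat}{\widehat{\boldsymbol{\Pi}}}
\newcommand{\Ohat}{\widehat{\Omega}}
\newcommand{\Xhat}{\widehat{X}}
\newcommand{\Chat}{\widehat{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\MR}{\mathrm{MR}}

\title{A Short Proof of the Mode Clustering Bound\\ for Markov Jump Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Ozay and Balzano bounded the error of a spectral method that clusters the modes of a Markov jump system from one observed trajectory. We give a short, self-contained proof of their theorem. The clustering step is handled by a majority matching, which bounds the misclustering rate of any partition by a distance between two projections. The estimation step is handled by one exponential moment computation. The only results we quote are the Eckart--Young theorem and the Golden--Thompson inequality. The proof keeps the original trajectory length and success probability, gives an error bound no larger than the original one, and shows that the assumptions on the size of the perturbation and on the mode estimation error can be dropped.
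\end{abstract}

\section{Introduction}
A Markov jump system moves among finitely many dynamical modes according to a Markov chain. When the modes are numerous, many of them may have nearly the same transition distribution, and grouping these together gives a smaller description of the switching. Du, Ozay and Balzano \cite{DOB} proposed to find the groups by estimating the mode sequence, forming its empirical transition matrix, and running k-means on the leading left singular vectors. Their main result \cite[Theorem 3]{DOB} bounds the misclustering rate of this method with high probability.

Any proof of this result faces two tasks. It must control a random matrix built from dependent and partly mislabeled transitions, and it must turn a bound on that matrix into a matching between estimated and true clusters. The proof in \cite{DOB} uses eleven lemmas, and the core of each task is imported: a matrix concentration inequality for Markov chains from \cite{ZW} for the first, and Wedin's theorem together with the k-means lemma of \cite{LR} for the second. The k-means lemma yields a matching only when the perturbation is small, and this condition has to be carried through the whole argument.

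This paper carries out both tasks directly, in four short lemmas. The main simplification is an inequality between the misclustering rate and a projection distance that holds for \emph{every} pair of partitions. With it, we need not align singular vectors, measure the separation of cluster centers, or check a smallness condition. On the probabilistic side, we center each transition at its own row of the Markov matrix. The estimation error then becomes a single sum, in which a mislabeled mode changes at most two terms.

\subsection{Prior Work}
We know of no proof of the theorem other than that of \cite{DOB}, which builds on the analysis of directly observed chains by Zhang and Wang \cite{ZW}. The later paper \cite{DBO} clusters the modes of a known system and retains a smallness condition of the same kind.

Several of the ideas used here are established. In clustering, \cite{BJ} writes the k-means cost as a distance between projections and compares partitions through that distance; Lemma \ref{lem_cluster} follows this approach. The distance has also been related to matchings: \cite{Meila06,Meila12} compare it with the misclassification error when two partitions are close; \cite{LAB} expands it to first order in per-cluster relative errors; \cite{Sinop} relates its spectral norm version to the worst pair of a matching, with no restriction on cluster sizes. By another route, \cite{MS} bounds a sum of per-cluster relative errors by assigning estimated clusters to true ones and repairing the assignment, case by case, into a bijection. Lemma \ref{lem_match} is a global Frobenius norm counterpart of these results, and we have not seen it in this form.

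In concentration, \cite{AW} introduced the use of the Golden--Thompson inequality for sums of random matrices; \cite{HKS} treats transition counts by blocking the trajectory; \cite{ZW} splits the trajectory into well-spaced subsequences and applies a matrix martingale inequality; \cite{WK} works with martingale-centered transition counts. Lemma \ref{lem_conc} combines the spacing and the centering, after which the elementary argument of \cite{AW} suffices.

\section{Problem Formulation}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $X_{0:N}=(X_0,\dots,X_N)$. The standard basis vectors are $\ve_i$, the all-ones vector is $\one$, and $\one_\Omega$ is the indicator vector of a set $\Omega$. For a matrix $\vA$, the $i$th row is $\vA(i,:)$, the $k$th largest singular value is $\sigma_k(\vA)$, and the pseudoinverse is $\vA^\dagger$. The spectral norm, Frobenius norm and maximum absolute row sum are $\norm{\vA}$, $\norm{\vA}_F$ and $\norm{\vA}_\infty$. For symmetric matrices, $\lambda_{\max}$ is the largest eigenvalue and $\preceq$ is the positive semidefinite order. Logarithms are natural unless a base is shown.

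\subsection{Preliminaries}\label{sec_model}
The model is that of \cite{DOB}. The output is $y_t=\vw_{X_t}^\top\vphi_t+v_t$, where $\vphi_t$ collects past outputs and inputs, $v_t$ is noise, and the parameters $\vw_1,\dots,\vw_n$ of the $n$ modes are known. We take $n\ge2$, since there is nothing to prove for one mode. The hidden sequence $X_{0:N}$ is a Markov chain on $[n]$ with an arbitrary initial distribution and transition matrix
\[
\vP=\Pbar+\vDelta .
\]
Here $\Pbar$ is row stochastic of rank $r$, and $[n]$ is partitioned into nonempty clusters $\Omega_1,\dots,\Omega_r$ such that rows of $\Pbar$ in the same cluster are equal. When $\vP$ is ergodic, $\vpi$ denotes its stationary distribution, with smallest entry $\pi_{\min}>0$ and largest entry $\pi_{\max}$.

\subsection{Problem Formulation}\label{sec_alg}
The task is to bound the error of the following procedure, which is Algorithm 1 of \cite{DOB}.
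\begin{enumerate}
\item For $0\le t\le N$, choose $\Xhat_t\in\arg\min_{k\in[n]}|y_t-\vw_k^\top\vphi_t|$.
\item Let $\Chat_{ij}$ count the times $t\in[N]$ with $(\Xhat_{t-1},\Xhat_t)=(i,j)$. Put $\Chat_i=\sum_j\Chat_{ij}$ and $\Phat(i,j)=\Chat_{ij}/\Chat_i$.
\item Let $\vU_r\in\mathbb{R}^{n\times r}$ hold $r$ leading left singular vectors of $\Phat$. Find a partition $\Ohat_1,\dots,\Ohat_r$ of $[n]$ and centers $\hat\vc_1,\dots,\hat\vc_r$ that approximately minimize the k-means cost
\begin{equation}\label{eq_kmeans}
\sum_{l=1}^r\sum_{i\in\Ohat_l}\norm{\vU_r(i,:)-\hat\vc_l}^2 .
\end{equation}
\item For $i\in\Ohat_l$, put $\Ptil(i,j)=\sum_{k\in\Ohat_l}\Chat_{kj}\big/\sum_{k\in\Ohat_l}\Chat_k$.
\end{enumerate}
A row with zero denominator is replaced by the uniform distribution. We allow some $\Ohat_l$ to be empty.

\section{Our Approach}
The proof has a deterministic half and a probabilistic half, which meet only through $\norm{\Phat-\vP}$.

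In the deterministic half, we represent each partition by the orthogonal projection that averages over its clusters:
\begin{equation}\label{eq_proj}
\vPi=\sum_{k=1}^r\frac{\one_{\Omega_k}\one_{\Omega_k}^\top}{|\Omega_k|},
\qquad
\Pihat=\sum_{l:\,\Ohat_l\ne\emptyset}\frac{\one_{\Ohat_l}\one_{\Ohat_l}^\top}{|\Ohat_l|}.
\end{equation}
We match an estimated cluster to a true cluster of which it contains more than half, when there is one. This bounds the misclustering rate by $2\norm{(\vI-\Pihat)\vPi}_F^2$ (Lemma \ref{lem_match}). Optimality of the SVD places $\vU_r\vU_r^\top$ near $\vPi$, and near-optimality of k-means places $\Pihat$ near $\vU_r\vU_r^\top$, so a triangle inequality completes this half (Lemma \ref{lem_cluster}). These two lemmas replace Lemmas 5--10 and 15 of \cite{DOB}.

In the probabilistic half, we attach to a transition from $i$ to $j$ the matrix
\begin{equation}\label{eq_Z}
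\vZ(i,j)=\ve_i\bigl(\ve_j^\top-\vP(i,:)\bigr),
\qquad
\norm{\vZ(i,j)}^2\le 1+\norm{\vP(i,:)}^2\le2 .
\end{equation}
Comparing rows gives the identity
\begin{equation}\label{eq_identity}
\diag(\Chat_1,\dots,\Chat_n)\,(\Phat-\vP)=\sum_{t=1}^N\vZ(\Xhat_{t-1},\Xhat_t).
\end{equation}
We therefore need an upper bound on the sum and a lower bound on the counts. For the true mode sequence, both are read off the largest eigenvalue of one block matrix (Lemma \ref{lem_conc}). Passing to the estimated sequence is a matter of counting the altered terms (Lemma \ref{lem_mistakes}). These two lemmas replace Lemmas 11--14 of \cite{DOB}, including the inequality imported from \cite{ZW}.

\section{Theoretical Guarantees}
\subsection{Relevant Definitions}
The following quantities agree with those in \cite{DOB}.

\begin{definition}[Mixing Time]
For ergodic $\vP$, let $\tau_*=\min\{k:\norm{\vP^k-\one\vpi^\top}_\infty\le1/2\}$. Since $n\ge2$, we have $\tau_*\ge1$.
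\end{definition}

\begin{definition}[Approximate k-means Solution]
For $\epsilon_1\ge0$, a partition with centers is a $(1+\epsilon_1)$ solution if its cost \eqref{eq_kmeans} is at most $1+\epsilon_1$ times the minimum over all partitions and centers.
\end{definition}

\begin{definition}[Misclustering Rate and Mistake Rate]
With $h$ ranging over the permutations of $[r]$, let
\begin{equation}\label{eq_MR}
\MR=\min_h\sum_{k=1}^r\frac{|\Omega_k\setminus\Ohat_{h(k)}|}{|\Omega_k|},
\qquad
\eta=\frac{|\{0\le t<N:\Xhat_t\ne X_t\}|}{N}.
\end{equation}
\end{definition}

\subsection{Main Results}
For $0<\epsilon<1$, abbreviate $L(\epsilon)=200\,\tau_*\pi_{\max}\,\epsilon^{-2}\log(1/\epsilon)$.

\begin{theorem}\label{thm_main}
Suppose that (i) the model is as in Section \ref{sec_model}, (ii) $\vP$ is ergodic, and (iii) Step 3 returns a $(1+\epsilon_1)$ solution. Let $0<\epsilon\le\pi_{\min}/2$ and
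\begin{equation}\label{eq_length}
N\ge L(\epsilon)\bigl[\log(24n\tau_*)+\log\log(1/\epsilon)\bigr].
\end{equation}
Then, with probability at least $1-\exp(-N/L(\epsilon))$,
\begin{equation}\label{eq_main}
\MR\le16(2+\epsilon_1)\,r\left(\frac{\norm{\vDelta}}{\sigma_r(\Pbar)}
+\frac{4(\epsilon+3\eta)\norm{\Pbar}}{\pi_{\min}\,\sigma_r(\Pbar)}\right)^2 .
\end{equation}
\end{theorem}

The event on which we prove \eqref{eq_main} depends only on the true sequence $X_{0:N}$. Thus $\eta$ is the realized mistake rate, and the mistakes may depend on the chain in any way. The original theorem follows at once.

\begin{corollary}[Theorem 3 of \cite{DOB}]\label{cor_original}
In addition to (i)--(iii), suppose that
\[
\text{(iv)}\quad\norm{\vDelta}\le B:=\frac{\sigma_r(\Pbar)}{8\sqrt{(2+\epsilon_1)r}}
\sqrt{\frac{\min_k|\Omega_k|}{\max_k|\Omega_k|}+1},
\qquad\qquad
\text{(v)}\quad\eta<\frac{\pi_{\min}}2 .
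\]
Given $\epsilon_2>0$, put
\[
\tilde\epsilon_2=\min\left\{\epsilon_2,\ \frac{\pi_{\min}}2-\eta,\
\frac{\pi_{\min}(B-\norm{\vDelta})}{4(\norm{\Pbar}+\norm{\vDelta})}\right\}.
\]
If \eqref{eq_length} holds with $\tilde\epsilon_2$ in place of $\epsilon$ (which requires $\tilde\epsilon_2>0$), then, with probability at least $1-\exp(-N/L(\tilde\epsilon_2))$,
\begin{equation}\label{eq_original}
\MR\le64(2+\epsilon_1)\,r\left(\frac{\norm{\vDelta}}{\sigma_r(\Pbar)}
+\frac{4(\epsilon_2+1.5\eta)(\norm{\vDelta}+\norm{\Pbar})}{\pi_{\min}\,\sigma_r(\Pbar)}\right)^2 .
\end{equation}
\end{corollary}

In \cite{DOB}, assumption (iv) and the third entry of $\tilde\epsilon_2$ serve to verify the smallness condition of the k-means lemma. That entry makes no allowance for the term $1.5\eta$ in the estimation error, so the verification as written is incomplete when $\eta>0$. The present proof has no such condition to verify.

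The bound on the reduced matrix $\Ptil$ also follows from the same lemmas.

\begin{theorem}\label{thm_P}
Under the hypotheses of Theorem \ref{thm_main} and on the same event, $\MR=0$ implies
\[
\norm{\vP-\Ptil}_\infty\le4\sqrt n\,\pi_{\min}^{-1}(\epsilon+3\eta)+2\norm{\vDelta}_\infty .
\]
\end{theorem}

Take $\epsilon=\min\{\epsilon_2,\pi_{\min}/2\}$, as in the proof of Corollary \ref{cor_original}. Since $\sigma_1(\vP)\ge1$, the first term is at most $12\sqrt n\,\pi_{\min}^{-1}\sigma_1(\vP)(\epsilon_2+1.5\eta)$, which recovers \cite[Theorem 4]{DOB}.

\section{Conclusions \& Future Work}
The guarantees of \cite{DOB} follow from a majority matching, a triangle inequality for projections, and one exponential moment. The deterministic half applies to any matrix $\Phat$, so it can be paired with other estimators of $\vP$. Two questions remain outside this paper: (i) whether an equally short argument removes the factor $\log(1/\epsilon)$ in $L(\epsilon)$, which comes from spacing out the trajectory; (ii) whether a weighted form of Lemma \ref{lem_match} simplifies the lumpable case treated in \cite{DBO}.

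\appendix

\section{Technical Lemmas}
We first record the standard facts we use and then prove the four lemmas. Appendix \ref{sec_proofs} assembles them.

\subsection{Facts from Matrix Analysis}
\begin{itemize}
\item \emph{Eckart--Young} \cite[Section 2.4]{GVL}. If $\vQ$ is the orthogonal projection onto the span of $r$ leading left singular vectors of $\vA$, and $\rank\vB\le r$, then $\norm{(\vI-\vQ)\vA}\le\norm{\vA-\vB}$.
\item \emph{Golden--Thompson} \cite[Section IX.3]{Bhatia}. If $\vA$ and $\vB$ are real symmetric matrices, then $\tr e^{\vA+\vB}\le\tr(e^{\vA}e^{\vB})$.
\end{itemize}
Also, for orthogonal projections $\vA$ and $\vB$, expanding the square gives
\begin{equation}\label{eq_trace}
\norm{(\vI-\vA)\vB}_F^2=\rank\vB-\tr(\vA\vB).
\end{equation}

\subsection{Lemmas on Clustering}
\begin{lemma}[Majority Matching]\label{lem_match}
For every partition $\Ohat_1,\dots,\Ohat_r$ of $[n]$, the projections \eqref{eq_proj} satisfy
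\[
\MR\le2\norm{(\vI-\Pihat)\vPi}_F^2 .
\]
\end{lemma}
\begin{proof}
Let $\alpha_l=\max_k|\Omega_k\cap\Ohat_l|/|\Omega_k|$ be the largest fraction of a true cluster that lies in $\Ohat_l$. Then
\[
\tr(\Pihat\vPi)=\sum_{l:\,\Ohat_l\ne\emptyset}\ \sum_{k=1}^r
\frac{|\Omega_k\cap\Ohat_l|}{|\Ohat_l|}\cdot\frac{|\Omega_k\cap\Ohat_l|}{|\Omega_k|}
\le\sum_{l=1}^r\alpha_l ,
\]
because for each $l$ the first factors sum to one.

If $\alpha_l>1/2$, pair $\Ohat_l$ with a true cluster attaining the maximum. No true cluster is used twice, since two disjoint sets cannot each contain more than half of it. Pair the remaining clusters arbitrarily. The pair containing $\Ohat_l$ contributes $1-\alpha_l$ to the sum in \eqref{eq_MR} if $\alpha_l>1/2$, and at most $1\le2(1-\alpha_l)$ otherwise. Hence
\[
\MR\le2\sum_{l=1}^r(1-\alpha_l)\le2\bigl(r-\tr(\Pihat\vPi)\bigr),
\]
and \eqref{eq_trace} gives the claim.
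\end{proof}

\begin{lemma}[Spectral Clustering]\label{lem_cluster}
If Step 3 is applied to any matrix $\Phat\in\mathbb{R}^{n\times n}$ and returns a $(1+\epsilon_1)$ solution, then
\[
\MR\le16(2+\epsilon_1)\,r\,\frac{\norm{\Phat-\Pbar}^2}{\sigma_r(\Pbar)^2}.
\]
\end{lemma}
\begin{proof}
Let $\vQ=\vU_r\vU_r^\top$. Both $\vQ$ and $\vPi$ have rank $r$, so by \eqref{eq_trace} we may set
\[
\delta=\norm{(\vI-\vQ)\vPi}_F=\norm{(\vI-\vPi)\vQ}_F .
\]
The columns of $\Pbar$ are constant on clusters and span a space of dimension $r$, so $\vPi=\Pbar\Pbar^\dagger$. By Eckart--Young, $\norm{(\vI-\vQ)\Pbar}\le\norm{(\vI-\vQ)\Phat}+\norm{\Phat-\Pbar}\le2\norm{\Phat-\Pbar}$. As $(\vI-\vQ)\vPi$ has rank at most $r$,
\begin{equation}\label{eq_delta}
\delta\le\sqrt r\,\norm{(\vI-\vQ)\Pbar}\,\norm{\Pbar^\dagger}
\le\frac{2\sqrt r\,\norm{\Phat-\Pbar}}{\sigma_r(\Pbar)} .
\end{equation}

The best centers for a partition are its cluster means. So the returned solution costs at least $\norm{(\vI-\Pihat)\vU_r}_F^2=\norm{(\vI-\Pihat)\vQ}_F^2$, while the true partition with its means costs $\norm{(\vI-\vPi)\vU_r}_F^2=\delta^2$. Writing $\vPi=\vQ\vPi+(\vI-\vQ)\vPi$, we obtain
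\[
\norm{(\vI-\Pihat)\vPi}_F\le\norm{(\vI-\Pihat)\vQ}_F+\delta
\le(\sqrt{1+\epsilon_1}+1)\,\delta\le\sqrt{2(2+\epsilon_1)}\,\delta .
\]
Lemma \ref{lem_match} now gives $\MR\le4(2+\epsilon_1)\delta^2$, and \eqref{eq_delta} finishes the proof.
\end{proof}

\subsection{Lemmas on Markov Chain Concentration}
In this subsection the hypotheses of Theorem \ref{thm_main} are in force. In particular, $\epsilon\le\pi_{\min}/2\le1/4$. Let $\vZ_t=\vZ(X_{t-1},X_t)$ and $C_i=|\{0\le t<N:X_t=i\}|$, and define the event
\[
\mathcal{E}=\Bigl\{\ \Bigl\|\sum_{t=1}^N\vZ_t\Bigr\|\le N\epsilon
\quad\text{and}\quad C_i\ge N(\pi_i-\epsilon)\ \text{ for all } i\in[n]\ \Bigr\}.
\]

\begin{lemma}[True Mode Sequence]\label{lem_conc}
The event $\mathcal{E}$ has probability at least $1-\exp(-N/L(\epsilon))$.
\end{lemma}
\begin{proof}
Put $\vD_t=\diag(\vpi-\ve_{X_{t-1}})$ and form the symmetric $3n\times3n$ matrices
\[
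\vH_t=\begin{pmatrix}0&\vZ_t&0\\ \vZ_t^\top&0&0\\ 0&0&\vD_t\end{pmatrix},
\qquad\norm{\vH_t}\le\sqrt2 .
\]
The largest eigenvalue of $\sum_t\vH_t$ is the larger of $\norm{\sum_t\vZ_t}$ and $\max_i(N\pi_i-C_i)$. Thus $\mathcal{E}$ is the event $\lambda_{\max}(\sum_t\vH_t)\le N\epsilon$.

\emph{Choice of spacing.} Let $\ell=\lceil\log_2(1/\epsilon)\rceil$ and $m=\ell\tau_*+1$. Since $\epsilon\le1/4$, we have $m\le2\tau_*\log_2(1/\epsilon)\le3\tau_*\log(1/\epsilon)$. Moreover,
\[
\norm{\vP^{m-1}-\one\vpi^\top}_\infty=\norm{(\vP^{\tau_*}-\one\vpi^\top)^\ell}_\infty\le2^{-\ell}\le\epsilon .
\]
The rows of this difference sum to zero, so each row of $\vP^{m-1}$ is entrywise within $\epsilon/2$ of $\vpi^\top$. The same holds for the rows of $\vP^m$, which are convex combinations of them.

\emph{One term.} Fix $t>m$ and write $\E'$ for expectation given $X_{0:t-m}$. The conditional laws $\vmu$ of $X_{t-1}$ and $\vnu$ of $X_t$ are rows of $\vP^{m-1}$ and $\vP^m$. Write $\vZ_t=\ve_{X_{t-1}}\vxi^\top$. Given $X_{0:t-1}$ with $X_{t-1}=i$, the vector $\vxi$ is $\ve_{X_t}$ minus its mean, so its covariance is $\preceq\diag(\vP(i,:))$, a matrix of trace one. Therefore
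\[
\E'\vZ_t=0,\qquad
\E'\vZ_t\vZ_t^\top\preceq\diag(\vmu),\qquad
\E'\vZ_t^\top\vZ_t\preceq\diag(\vnu).
\]
Also $\E'\vD_t=\diag(\vpi-\vmu)$, and the $i$th diagonal entry of $\E'\vD_t^2$ is $\mu_i-\pi_i(2\mu_i-\pi_i)\le\mu_i$, because $\mu_i\ge\pi_i-\epsilon/2\ge\pi_i/2$. Altogether,
\[
\E'\vH_t\preceq\tfrac{\epsilon}{2}\vI,\qquad
\E'\vH_t^2\preceq\bigl(\pi_{\max}+\tfrac\epsilon2\bigr)\vI\preceq\tfrac54\pi_{\max}\vI .
\]
Take $\theta=\epsilon/(5\pi_{\max})\le1/10$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E'e^{\theta\vH_t}\preceq\bigl(1+\tfrac12\theta\epsilon+\tfrac14\theta\epsilon\bigr)\vI\preceq e^{3\theta\epsilon/4}\,\vI .
\]
By Golden--Thompson, every symmetric $\vA$ determined by $X_{0:t-m}$ therefore satisfies
\begin{equation}\label{eq_peel}
\E'\tr e^{\vA+\theta\vH_t}\le\tr\bigl(e^{\vA}\,\E'e^{\theta\vH_t}\bigr)\le e^{3\theta\epsilon/4}\tr e^{\vA}.
\end{equation}

\emph{The sum.} For $s\in[m]$, let $\vS_s$ be the sum of $\vH_t$ over those $t\in[N]$ with $t\equiv s\pmod m$. The terms of $\vS_s$ that precede $\vH_t$ are determined by $X_{0:t-m}$. So \eqref{eq_peel} removes the terms with $t>m$ one at a time, starting from the last, and there are at most $N/m$ of them. At most one term remains, and its trace exponential is at most $3ne^{\sqrt2/10}\le4n$. Hence
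\[
\E\,e^{\theta\lambda_{\max}(\vS_s)}\le\E\tr e^{\theta\vS_s}\le4n\,e^{3\theta\epsilon N/(4m)} .
\]
If $\mathcal{E}$ fails, then $\lambda_{\max}(\vS_s)>N\epsilon/m$ for some $s$. By Markov's inequality and a union bound, this has probability at most
\[
4nm\,e^{-\theta\epsilon N/(4m)}
=4nm\exp\Bigl(-\frac{N\epsilon^2}{20m\pi_{\max}}\Bigr)
\le12n\tau_*\log(1/\epsilon)\,e^{-2N/L(\epsilon)}
\le e^{-N/L(\epsilon)} .
\]
The first inequality uses $m\le3\tau_*\log(1/\epsilon)$, and the second uses \eqref{eq_length}.
\end{proof}

\begin{lemma}[Estimated Mode Sequence]\label{lem_mistakes}
If $\mathcal{E}$ occurs and $\epsilon+\eta\le\pi_{\min}/2$, then every $\Chat_i$ is positive and
\[
\norm{\Phat-\vP}\le4\pi_{\min}^{-1}(\epsilon+3\eta).
\]
\end{lemma}
\begin{proof}
First, $\Chat_i\ge C_i-N\eta\ge N\pi_{\min}/2$. Next, at most $2N\eta+1$ of the pairs $(\Xhat_{t-1},\Xhat_t)$ differ from $(X_{t-1},X_t)$; the extra one accounts for $\Xhat_N$, which $\eta$ does not count. By \eqref{eq_Z}, each such pair changes the sum in \eqref{eq_identity} by at most $2\sqrt2<3$ in norm. Consequently
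\[
\frac{N\pi_{\min}}2\,\norm{\Phat-\vP}\le N\epsilon+3(2N\eta+1)\le2N(\epsilon+3\eta),
\]
where the last step uses $N\epsilon\ge L(\epsilon)\epsilon\ge400$.
\end{proof}

\section{Proofs for Main Theorems}\label{sec_proofs}
\subsection{Proof for Theorem \ref{thm_main}}
\begin{proof}
By Lemma \ref{lem_conc}, it suffices to prove \eqref{eq_main} on $\mathcal{E}$. If $\epsilon+\eta>\pi_{\min}/2$, then the right side of \eqref{eq_main} exceeds $r$ because $\norm{\Pbar}\ge\sigma_r(\Pbar)$, while $\MR\le r$ always. Otherwise, Lemma \ref{lem_mistakes} applies. Since $\Pbar\one=\one$, we have $\norm{\Pbar}\ge1$, and so
\[
\norm{\Phat-\Pbar}\le\norm{\vDelta}+4\pi_{\min}^{-1}(\epsilon+3\eta)\norm{\Pbar}.
\]
Substituting this into Lemma \ref{lem_cluster} gives \eqref{eq_main}.
\end{proof}

\subsection{Proof for Corollary \ref{cor_original}}
\begin{proof}
Take the nonrandom value $\epsilon=\min\{\epsilon_2,\pi_{\min}/2\}$, so that $\tilde\epsilon_2\le\epsilon\le\epsilon_2$ whatever the value of $\eta$. Both factors on the right of \eqref{eq_length} are positive and decreasing on $(0,1/4]$. Hence \eqref{eq_length} holds for $\epsilon$, and Theorem \ref{thm_main} gives \eqref{eq_main} with probability at least $1-e^{-N/L(\epsilon)}\ge1-e^{-N/L(\tilde\epsilon_2)}$. Since $\epsilon+3\eta\le2(\epsilon_2+1.5\eta)$, the quantity squared in \eqref{eq_main} is at most twice the one squared in \eqref{eq_original}.
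\end{proof}

\subsection{Proof for Theorem \ref{thm_P}}
\begin{proof}
Work on $\mathcal{E}$. If $\epsilon+\eta>\pi_{\min}/2$, the claimed bound exceeds $2$ and holds for any two stochastic matrices. Otherwise, Lemma \ref{lem_mistakes} applies. As $\MR=0$, the two partitions coincide, so $\Ptil(i,:)$ is a convex combination of the rows $\Phat(k,:)$ with $k$ in the true cluster of $i$. For these $k$ we have $\vP(k,:)-\vP(i,:)=\vDelta(k,:)-\vDelta(i,:)$, and therefore
\[
\norm{\Phat(k,:)-\vP(i,:)}_1\le\sqrt n\,\norm{\Phat-\vP}+2\norm{\vDelta}_\infty .
\]
Taking the convex combination and inserting the bound of Lemma \ref{lem_mistakes} proves the theorem.
\end{proof}

\end{document}
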